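\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pr}[thm]{Proposition}
\newtheorem{co}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{ass}{Assumption (H)}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{il}[thm]{Illustration}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Cz}{\mathbb C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\one}{\mathbf 1}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\dist}{dist}

\title{Aggregation by tests in circular deconvolution:\\ a minimax rate involving the product\\ of the two sample sizes}
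\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A circular density is estimated from $n$ noisy observations and $m$ observations of the noise, whose density is unknown. Johannes and Loizeau bounded the risk of a data-driven aggregate by the sum of a term in $n$ and a term in $m$. We construct an estimator which keeps their oracle bound for every pair of densities and improves it for ordinary smooth errors of degree larger than one. It removes their logarithmic losses. For spatially inhomogeneous densities it also lowers both terms by polynomial factors, although only the size of the Fourier coefficients of the error is restricted. With a matching lower bound we obtain, up to constants and for all $n$ and $m$, the minimax risk over Besov balls $B^s_{r,r}$ with $0<r\le2$ and $s\ge1/r$. For $r<2$ the rate contains two new exponents in $m$ and a term in the product $nm$. In particular, the costs of the two samples do not add up.
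\end{abstract}

{\footnotesize\noindent Keywords: Circular deconvolution, Unknown error density, Aggregation, Oracle inequality, Besov space, Minimax rate}

\section{Introduction}

The aim of circular deconvolution is to recover the density $f$ of a random angle $X$ from copies of $Y=X+\varepsilon \bmod 1$, where the error $\varepsilon$ is independent of $X$ and has density $\varphi$. When $\varphi$ has to be learned from a second sample, the usual estimators divide by its empirical Fourier coefficients one frequency at a time. We show that this can lose a power of the sample size, and we determine the best possible rate.

The circle is represented by $[0,1)$. Put $e_j(x)=\exp(2\pi\iota jx)$ and $h_j=\int h\,\overline{e_j}$. Both $f$ and $\varphi$ belong to the set $\cD$ of square integrable densities, and no $\varphi_j$ vanishes. The density $g$ of $Y$ satisfies $g_j=f_j\varphi_j$. We observe two independent iid samples
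\[
Y_1,\dots,Y_n\sim g,\qquad \varepsilon_1,\dots,\varepsilon_m\sim\varphi .
\]

Following the approach of Neumann \cite{Neu}, the customary benchmark for the quadratic risk is $\cR_n+\cQ_m$, where
\begin{equation}\label{bench}
\cR_n:=\min_{k\ge1}\Big\{\sum_{j>k}|f_j|^2+\frac1n\sum_{j=1}^k|\varphi_j|^{-2}\Big\},\qquad
\cQ_m:=\sum_{j\ge1}|f_j|^2\Big(1\wedge\frac1{m|\varphi_j|^2}\Big).
\end{equation}
Johannes and Schwarz \cite{JS} developed the corresponding minimax theory over ellipsoids. Johannes and Loizeau \cite[Theorems 3.4 and 3.7]{JL} proved oracle and maximal risk bounds for a data-driven weighted sum $\hat f^{\rm JL}$ of orthogonal series estimators. Their bounds are at least of the order of the benchmark, and match it in many cases. For the ordinary smooth errors
\[
\cE_a^d:=\{\varphi\in\cD:\ d^{-1}\le j^{2a}|\varphi_j|^2\le d\text{ for all }j\ge1\}
\]
and a Sobolev ellipsoid of order $p$, they obtain the rate
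\begin{equation}\label{JLrate}
n^{-\frac{2p}{2p+2a+1}}+\Big(\frac{\log m}{m}\Big)^{\frac pa}+\frac1m .
\end{equation}

We pass from Sobolev ellipsoids to the balls of $B^s_{r,r}$, $0<r\le2$. The case $r=2$ is the ellipsoid, and smaller $r$ allows local irregularities. Throughout,
\[
\delta:=1/r-1/2,\qquad p:=s-\delta>0 .
\]
Such a ball lies in a Sobolev ellipsoid of order $p$, so \cite{JL} gives \eqref{JLrate}. Our estimator knows none of $s,r,a$ and attains, for $a>1$,
\begin{multline}\label{Psi}
\Psi_{n,m}:=\max\Big\{n^{-\frac{2s}{2s+2a+1}},\ \Big(\frac{\log n}{n}\Big)^{\frac{p}{p+a}},\ \frac1m,\\
m^{-\frac{s}{a+\delta}},\ \Big(\frac{\log m}{m}\Big)^{\frac{2p}{2a-1}},\ \Big(\frac{\log (nm)}{nm}\Big)^{\frac{p}{p+2a}}\Big\}.
\end{multline}
We prove that this is the minimax rate when $s\ge1/r$. For $r=2$ it is \eqref{JLrate} without the logarithm. For $r<2$ and $p<a$ it is polynomially smaller than \eqref{JLrate}, whatever the relation between $n$ and $m$. The upper bound follows from an oracle inequality valid for every $f\in\cD$. The estimator has one tuning constant $d$, which specifies the errors for which the gain is guaranteed. For all other errors it retains the oracle bound of \cite{JL}.

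The first two terms of \eqref{Psi} are familiar from wavelet methods with a known operator, see Donoho \cite{Don} and Johnstone et al.\ \cite{JKPR}. Cavalier and Raimondo \cite{CR} allow noisy Fourier coefficients of the kernel when this noise is negligible. Hoffmann and Rei\ss\ \cite{HR} treat Besov classes and a general operator observed in white noise. Their minimax rates depend only on the larger noise level, and they obtain faster rates for operators which are sparse in a wavelet basis. Delattre et al.\ \cite{DHPV} exploit the convolution structure for arbitrary noise levels, over Sobolev classes. Data-driven spectral cut-off with an error sample is studied in other models in \cite{CL,KM,BJS,JSi}. To our knowledge, the last three terms of \eqref{Psi} are new for $r<2$. The last one can exceed all the others by a power of $n$, so the minimax risk is not of the form ``a term in $n$ plus a term in $m$''.

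We aggregate candidates by pairwise robust tests, a method due to Le Cam and Birg\'e; see \cite{Bir,Bar}. The main new ingredient is a test which never divides by an empirical coefficient. It remains powerful on blocks of frequencies where no single $\varphi_j$ can be distinguished from zero. Its normalisation is borrowed from the statistic of Anderson and Rubin \cite{AR}, and the pooling of individually useless frequencies is analogous to inference with many weak instruments \cite{MS}. The procedure searches over exponentially many candidates. It is meant to settle the rates, and we report no simulations.

Section \ref{s:known} constructs the estimator when the order of magnitude of $|\varphi_j|$ is given. Section \ref{s:unknown} removes this information and contains the main theorems. The proofs are in the Appendix.

\section{Partially data-driven aggregation: known decay of the error coefficients}\label{s:known}

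\paragraph{Notations.}
The letters $N,M$ denote elements of $\{1,2,4,\dots\}$, and $B_N:=\{N,\dots,2N-1\}$. We write $h_S:=(h_j)_{j\in S}$, and $\|\cdot\|$ is the Euclidean norm. Let $n,m\ge5$. Each sample is cut into five parts, numbered $0,\dots,4$, of size $\lfloor n/5\rfloor$ and $\lfloor m/5\rfloor$ respectively.

Let $\psi_{M,t}$, $0\le t<M$, be the periodised Meyer wavelets \cite{Mey,JKPR}. They are real, they form with the constant $1$ an orthonormal basis of $L^2$, and $\sum_t|\psi_{M,t}|\le C\sqrt M$. The $j$-th Fourier coefficient of $\psi_{M,t}$ is
\[
M^{-1/2}\,\hat\psi(j/M)\exp(-2\pi\iota jt/M),
\]
where $\hat\psi$ is smooth, $|\hat\psi|\le1$, and $\hat\psi(x)=0$ unless $1/3<|x|<4/3$. Only the $7N$ wavelets with $M\in\{N,2N,4N\}$ can have non-zero coefficients on $B_N$. We call their coefficient vectors in $\Cz^{B_N}$ the \emph{atoms}, and put
\[
R_N:=\Big(\sum_{M\in\{N,2N,4N\}}\sum_t|\langle f,\psi_{M,t}\rangle|^r\Big)^{1/r}.
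\]
In this section $\varphi$ is unknown, but we have the following information.

\begin{ass}
We are given $\kappa\ge2$ and integers $\Lambda_N\in[N^2,N^\kappa]$, $N\le m$, such that $\|\varphi\|_\infty\le\kappa$ and $\kappa^{-1}\le\Lambda_N|\varphi_j|^2\le\kappa$ for all $j\in B_N$, $N\le m$.
\end{ass}

It follows that $\|g\|_\infty\le\kappa$. Here and in Appendices \ref{a:prel} and \ref{a:known}, the constants $c,C>0$ depend only on $\kappa$, and on $r$ where $r$ occurs. Fix $N\le m$, write $\Lambda=\Lambda_N$, and let $S\subset B_N$. For integers $k\ge0$ define
\begin{equation}\label{levels}
A_k^2:=4^k\,\frac{m+\Lambda}{n},\qquad \sigma_k^2:=\frac{A_k^2\Lambda}{m},\qquad
P_k:=\{h\in\Cz^S:\|h\|_\infty\le A_k\wedge1\}.
\end{equation}

\paragraph{Tests.}
Let $\hat g_j,\hat\varphi_j$ and $\hat g_j',\hat\varphi_j'$ be the empirical Fourier coefficients of two different parts of the samples. For $h\in\Cz^S$ the statistic
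\[
\Gamma_j(h):=\Re\big[(\hat g_j-h_j\hat\varphi_j)\,\overline{(\hat g_j'-h_j\hat\varphi_j')}\big]
\]
has mean $|\varphi_j|^2|f_j-h_j|^2$. Given $h,h'\in\Cz^S$, put $\tau:=m/n$,
\[
w_j:=\frac{\tau+|h_j|^2}{2\tau+|h_j|^2+|h_j'|^2},\qquad w_j':=1-w_j,
\]
and
\begin{equation}\label{test}
T(h,h'):=\sum_{j\in S}\Big\{w_j\Gamma_j(h')-w_j'\Gamma_j(h)+\frac{w_j'-w_j}{4\kappa\Lambda}\,|h_j-h_j'|^2\Big\}.
\end{equation}
Then $T(h',h)=-T(h,h')$, and positive values favour $h$.

\begin{lem}\label{l:test}
Under (H), if $h,h'\in P_k$ and $\|h-h'\|^2\ge8\kappa^2\|f_S-h\|^2$, then
\[
\P\big(T(h,h')\le0\big)\le C\exp\big(-c\|h-h'\|^2/\sigma_k^2\big).
\]
\end{lem}

\begin{rem}
With equal weights, $T$ would contain $\hat\varphi_j\overline{\hat\varphi'_j}$ with coefficient $(|h_j'|^2-|h_j|^2)/2$. This product is too noisy when $|\varphi_j|^2\ll1/m$. The weights $w_j$ balance its noise against that of $\hat g_j\overline{\hat g_j'}$. They reduce the margin when $|h_j|$ and $|h_j'|$ are very different, and the last term in \eqref{test} restores it.
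\end{rem}

\paragraph{Aggregation.}
Consider a bounded, countable, indexed family of candidates $h\in\Cz^S$ with penalties $\pen(h)\ge0$, only finitely many of which lie below any given bound. To \emph{select} from this family means to take the first minimiser of
\begin{equation}\label{crit}
\crit(h):=\pen(h)\vee\sup\big\{\|h-h'\|^2:\ T(h,h')\le0,\ \|h-h'\|^2\ge\pen(h')\big\},
\end{equation}
where $h'$ runs through the family and $\sup\emptyset=0$.

The \emph{models} on $S$ are the following subspaces $V$, with weights $z_V$. One is $\Cz^S$, with $z_V:=|S|$. The others are the spans of the restrictions to $S$ of $D$ atoms, $1\le D\le7N$, with $z_V:=\lceil2D\log(7eN/D)\rceil$. Thus $\dim V\le z_V$ and $\sum_Ve^{-z_V}\le1$. Let $K$ be a large integer depending only on $\kappa$, specified in the proof of Lemma \ref{l:cell}. The block $f_{B_N}$ is estimated in three steps.

\begin{enumerate}
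\item Let $\check g_j$ be the empirical coefficients of part $0$ of the $Y$-sample. Put $j\in B_N$ into the cell $S_i$ if $i\ge0$ is the least integer with $\sqrt\Lambda|\check g_j|\le A_i$. The next steps are carried out on each non-empty cell $S=S_i$.

\item Let $k\ge i$. For each model $V$ and integer $z\ge z_V$, put $\epsilon=\sigma_k\sqrt z$ and take a maximal $\epsilon$-separated subset of $\{u\in V:\dist(u,P_k)\le\epsilon\}$. Project its points onto $P_k$ and give them the penalty $K\epsilon^2$. Using parts $1$ and $2$, select $h^{(k)}$ from all these candidates.

\item Put $\ell_i:=0$ if $\Lambda\le m$ and $4^i>\sqrt N$, and $\ell_i:=\log(N\Lambda)$ otherwise. Give the vector $0$ the penalty $0$, and give $h^{(k)}$, $k\ge i$, the penalty $K\sigma_k^2(\ell_i+k-i+1)$. Using parts $3$ and $4$, select $\tilde f_S$ from these candidates.
\end{enumerate}
Finally $\tilde f:=1+2\Re\sum_{N\le m}\sum_{j\in B_N}\tilde f_je_j$.

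\paragraph{Risk bound.}
For $0<r<2$ and real $D\in[1,N]$ let
\begin{equation}\label{noise}
\varsigma^2(D):=\frac\Lambda n+\frac{R_N^2\Lambda}{Nm}+\frac{D^{2\delta}\Lambda^2}{nm},
\end{equation}
and define
\begin{multline}\label{rho}
\rho_N(f,\Lambda):=\min\Big\{\|f_{B_N}\|^2,\ \ \frac{N\Lambda}{n}+\frac{\Lambda}{m}\|f_{B_N}\|^2,\\
\inf_{1\le D\le N}\Big[R_N^2D^{-2\delta}+\varsigma^2(D)\,D\log\frac{eN}D\Big]\Big\}.
\end{multline}

\begin{pr}\label{p:block}
Under (H), for all $f\in\cD$, $0<r<2$ and $N\le m$,
\[
\E\|\tilde f_{B_N}-f_{B_N}\|^2\le C\rho_N(f,\Lambda_N)+\frac{C}{Nn}.
\]
\end{pr}

The first two entries of \eqref{rho} lead to the benchmark \eqref{bench}. The third is the cost of estimating $D$ wavelet coefficients at noise level $\varsigma(D)$. The error sample is thus paid for once per retained coefficient, rather than once per frequency.

\section{Data-driven aggregation: unknown error density}\label{s:unknown}

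\paragraph{Aggregation.}
Fix a tuning constant $d\ge2$ and put $I_d:=[1+1/d,d]$. Let $\check\varphi_j$ be the empirical coefficients of part $0$ of the error sample. Call $b\in I_d$ \emph{admissible} if
\[
\dist\big(|\check\varphi_j|,[d^{-1/2}j^{-b},d^{1/2}j^{-b}]\big)\le m^{-1/3}\qquad\text{for }1\le j\le m .
\]
If there are admissible values, let $\hat a$ be the smallest, and let $\hat f$ be the estimator $\tilde f$ built with $\Lambda_N=\lceil N^{2\hat a}\rceil$ and $\kappa=(2d)^{11d}$. Otherwise obtain $\hat f$ from $\hat f^{\rm JL}$ by deleting the frequencies $|j|\ge2m$ and projecting the other coefficients onto the unit disc. Here $\hat f^{\rm JL}$ is either of the estimators in \cite[Theorem 3.4]{JL}.

\begin{thm}\label{t:oracle}
Let $f\in\cD$ and $n,m\ge5$.
\begin{itemize}
\item[(i)] If $\varphi\in\cE_a^d$ for some $a\in I_d$, then for every $0<r<2$
\[
\E\|\hat f-f\|_{L^2}^2\le C\sum_N\rho_N(f,N^{2a})+\frac C{n\wedge m},
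\]
where $C$ depends only on $d$ and $r$.
\item[(ii)] For every other $\varphi$ there is $C_\varphi$, depending only on $\varphi$ and $d$, such that
\[
\E\|\hat f-f\|_{L^2}^2\le\E\|\hat f^{\rm JL}-f\|_{L^2}^2+2\sum_{j\ge2m}|f_j|^2+\frac{C_\varphi}m .
\]
\end{itemize}
\end{thm}

\begin{co}\label{c:JL}
In case (i) the risk of $\hat f$ is at most $C(\cR_n+\cQ_m+m^{-1})$, with $C$ depending only on $d$. For every pair $(f,\varphi)$, the bounds of \cite[Theorem 3.4]{JL} hold for $\hat f$, with constants that may also depend on $d$.
\end{co}

On $\cE_a^d$ the corollary removes both logarithmic losses displayed in \cite[Illustrations 3.6 and 3.9]{JL}: the one in $m$ for Sobolev densities, and the one in $n$ for super smooth densities. Outside these classes we claim no gain, and $C_\varphi$ need not be uniform in $\varphi$.

\paragraph{Minimax optimality.}
For $L>0$ consider the Besov ball
\[
\cB^s_r(L):=\Big\{f\in\cD:\ \sum_MM^{pr}\sum_t|\langle f,\psi_{M,t}\rangle|^r\le L^r\Big\}.
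\]

\begin{thm}\label{t:minimax}
Let $0<r\le2$, $s>\delta$, $L>0$ and $a\in I_d$. There are $c,C>0$, depending only on $r,s,L,a,d$, such that the following holds for all $n,m\ge5$.
\begin{itemize}
\item[(i)] The estimator $\hat f$ satisfies
\[\sup_{f\in\cB^s_r(L),\,\varphi\in\cE_a^d}\E\|\hat f-f\|_{L^2}^2\le C\,\Psi_{n,m}.
\]
\item[(ii)] If $s\ge1/r$ and $d\ge(16\sum_{j\ge1}j^{-a})^2$, then every estimator $\bar f$ satisfies
\[
\sup_{f\in\cB^s_r(L),\,\varphi\in\cE_a^d}\E\|\bar f-f\|_{L^2}^2\ge c\,\Psi_{n,m}.
\]
\end{itemize}
\end{thm}

\begin{il}
Let $a=2$, the degree of a wrapped Laplace error, and write $\lambda_x:=(\log x)/x$.
\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
$r$&$s$&Bound \eqref{JLrate}&Minimax rate, attained by $\hat f$\\
\midrule
$2$&$1$&$n^{-2/7}+\lambda_m^{1/2}$&$n^{-2/7}+m^{-1/2}$\\
$1$&$2$&$n^{-3/8}+\lambda_m^{3/4}$&$\lambda_n^{3/7}+m^{-4/5}+\lambda_{nm}^{3/11}$\\
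$1$&$1$&$n^{-1/6}+\lambda_m^{1/4}$&$\lambda_n^{1/5}+\lambda_m^{1/3}+\lambda_{nm}^{1/9}$\\
\bottomrule
\end{tabular}
\end{center}
In the last row take $m=n^\mu$ with $1/2<\mu<4/5$. The product term then exceeds both other terms by a power of $n$.

The lower bounds explain the new terms. One large wavelet coefficient turns the uncertainty about $\varphi$ into noise for all other coefficients of its level. This noise hides either many small coefficients, giving $m^{-s/(a+\delta)}$, or a second large one, giving $\lambda_m^{2p/(2a-1)}$. If the phases of the $\varphi_j$ are random, the position of a large coefficient shows only in the correlation between the two samples. This gives the term in $nm$.
\end{il}

\begin{rem}
The gain cannot be obtained by a better analysis of $\hat f^{\rm JL}$. Let $p\ge1/2$ and $f=1+cM^{-p}\psi_{M,0}$ with $M\asymp m^{1/(2a)}$. For $j\asymp M$, the empirical coefficient $\sqrt m\hat\varphi_j$ of the whole error sample has bounded mean and is asymptotically complex normal. So the probability of $\{|\hat\varphi_j|^2<1/m\}$ stays away from zero. Any estimator whose $j$-th coefficient vanishes on this event, as that of $\hat f^{\rm JL}$ does, has risk at least of order $m^{-p/a}$.
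\end{rem}

\appendix
\section*{Appendix}

\section{Preliminaries}\label{a:prel}

We use the following consequence of Bousquet's version \cite{Bou} of Talagrand's inequality. Let $X_1,\dots,X_l$ be iid, and let $Z=\sup_u l^{-1}\sum_iu(X_i)$, where $u$ runs through a countable class of centred real functions with $|u|\le b$ and variance at most $V$. Then
\begin{equation}\label{tal}
\P\big(Z>2\E Z+\sqrt{2Vz/l}+2bz/l\big)\le e^{-z},\qquad z>0 .
\end{equation}

\begin{lem}\label{l:conc}
Assume (H). Let $\zeta_j=\sqrt n(\hat g_j-g_j)$ or $\zeta_j=\sqrt m(\hat\varphi_j-\varphi_j)$, computed from one part. Then $\P(|\zeta_j|^2>y)\le4e^{-y/36}$ for $y>0$. If $S\subset B_N$, $b\in\Cz^S$ and $1\le z\le(n\wedge m)/N$, then each of
\[
\Big|\sum_jb_j\zeta_j\Big|\le C\|b\|\sqrt z,\qquad
\Big|\sum_jb_j\zeta_j\overline{\zeta_j'}\Big|\le C\big(\|b\|\sqrt z+\|b\|_\infty z\big)
\]
fails with probability at most $5e^{-z}$. Here $\zeta'$ is a vector of either kind, independent of $\zeta$.
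\end{lem}

\begin{proof}
The first claim is Hoeffding's inequality. The function $\sum_jb_j\overline{e_j}$ is bounded by $\sqrt N\|b\|$ and has second moment at most $\kappa\|b\|^2$. Applying \eqref{tal} to plus and minus its centred real and imaginary parts gives the linear bound.

Next write $\|(b_j\zeta_j)_j\|$ as a supremum over a dense subset of the unit ball. The functions involved are bounded by $2\|b\|\le2\sqrt N\|b\|_\infty$ and have variance at most $\kappa\|b\|_\infty^2$. So \eqref{tal} gives $\|(b_j\zeta_j)_j\|\le C(\|b\|+\|b\|_\infty\sqrt z)$ with probability at least $1-e^{-z}$. Conditionally on $\zeta$, apply the linear bound to $\zeta'$.
\end{proof}

Let $0<r<2$ and $\nu:=1\wedge2\delta$. Put $\varrho:=r/(r-1)$ if $r>1$ and $\varrho:=8\delta$ if $r\le1$. In both cases
\begin{equation}\label{gap}
\nu\varrho>4\delta .
\end{equation}

\begin{lem}\label{l:app}
Let $\emptyset\ne S\subset B_N$, $1\le D\le N$ and $R=R_N$.
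\begin{itemize}
\item[(i)] We have $\|f_{B_N}\|\le R$, and $f_{B_N}$ is within distance $RD^{-\delta}$ of the span of some $\lceil D\rceil$ atoms.
\item[(ii)] We have $\sum_{j\in B_N}|f_j|^\varrho\le N(R/\sqrt N)^\varrho$ and $\|f_S\|^2\le R^2(|S|/N)^\nu$.
\item[(iii)] Some model $V$ on $S$, spanned by at most $2\lceil D\rceil$ atoms, satisfies
\[
\dist^2(f_S,V)\le CR^2D^{-2\delta}(|S|/N)^\nu .
\]
\end{itemize}
\end{lem}

\begin{proof}
Let $\beta$ be the vector of the $7N$ relevant wavelet coefficients. The linear map $\beta\mapsto f_{B_N}$ has norm at most $1$ from $\ell^2$ to $\ell^2$, and at most $N^{-1/2}$ from $\ell^1$ to $\ell^\infty$. For $q\ge r$, deleting the $l$ largest entries of $\beta$ leaves an $\ell^q$-norm of at most $Rl^{1/q-1/r}$. This gives (i).

For $r\le1$ we have $|f_j|\le R/\sqrt N$, which gives (ii). For $r>1$, (ii) follows from the Riesz--Thorin theorem and H\"older's inequality.

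For (iii) we use Maurey's argument \cite{Pis}. The restricted atoms have squared norm at most $|S|/N$. Given a combination with coefficients of $\ell^1$-norm $b$, draw $\lceil D\rceil$ atoms independently, with probabilities proportional to the moduli of the coefficients. The resulting unbiased average has mean squared error at most $b^2|S|/(ND)$ on $S$.

If $r\le1$, keep the $\lceil D\rceil$ largest entries and apply this to the others, with $b\le RD^{1-1/r}$. If $r>1$, put $l=\lceil DN/|S|\rceil$. Apply it to the $l$ largest entries (to all, if $l\ge7N$), with $b\le Rl^{1-1/r}$, and drop the others. Both errors are then at most $CRl^{-\delta}$.
\end{proof}

\section{Proofs of Section \ref{s:known}}\label{a:known}

\begin{proof}[Proof of Lemma \ref{l:test}]
Write $\Delta_j=|h_j-h_j'|$, $A=A_k$ and $\sigma=\sigma_k$. Note that $\Delta_j\le2A$ and $A^2\ge\tau\vee(\Lambda/n)$.

\emph{The mean.} We have $|f_j-h_j'|^2\ge\Delta_j^2/2-|f_j-h_j|^2$ and $w_j/2+(w_j'-w_j)/4=1/4$. Hence (H) gives
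\begin{equation}\label{mean}
\E T(h,h')\ge\frac{\|\Delta\|^2}{4\kappa\Lambda}-\frac\kappa\Lambda\|f_S-h\|^2\ge\frac{\|\Delta\|^2}{8\kappa\Lambda}.
\end{equation}

\emph{The coefficients.} We drop the index $j$. The random part of a summand in \eqref{test} is
\[
\Re\big[\alpha\,\hat g\overline{\hat g'}-\beta\,\hat\varphi\overline{\hat g'}-\bar\beta\,\hat g\overline{\hat\varphi'}-\tau\alpha\,\hat\varphi\overline{\hat\varphi'}\big],
\]
where, with $W=2\tau+|h|^2+|h'|^2$,
\[
\alpha=w-w'=\frac{|h|^2-|h'|^2}{W},\qquad \beta=wh'-w'h=w(h'-h)+\alpha h .
\]
Here we used the identity $w|h'|^2-w'|h|^2=-\tau\alpha$. From $|\alpha|\le\Delta\sqrt{2/W}$ we get
\begin{equation}\label{coef}
|\alpha|\le1\wedge(\Delta/\sqrt\tau),\qquad|\beta|\le3\Delta .
\end{equation}

\emph{The fluctuations.} Expanding around $(g,\varphi)$ splits $T-\E T$ into four linear and four bilinear forms in the estimation errors. The linear coefficients of $\hat g-g$ and $\hat g'-g$ have modulus
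\[
|\varphi|\,|\alpha f-\beta|\le|\varphi|\,(|f-h|+\Delta).
\]
Those of $\hat\varphi-\varphi$ and $\hat\varphi'-\varphi$ have modulus
\[
|\varphi|\,|\bar\beta f+\tau\alpha|\le|\varphi|\,A\,(6|f-h|+4\Delta).
\]
After the normalisation of Lemma \ref{l:conc}, each linear form therefore has a coefficient vector of norm at most $C\|\Delta\|A/\sqrt{m\Lambda}=C\|\Delta\|\sigma/\Lambda$. By \eqref{coef}, each normalised bilinear form has coefficients $|b_j|\le3\Delta_j/\sqrt{nm}$. Thus $\|b\|\le3\|\Delta\|\sigma/\Lambda$ because $A^2\ge\Lambda/n$, and $\|b\|_\infty\le6\sigma^2/\Lambda$ because $A^2\ge m/n$.

Take $z=c_1\|\Delta\|^2/\sigma^2$ with $c_1\le1/4$. We may assume $z\ge1$, since otherwise the claim is trivial. As $\|\Delta\|^2\le4N(A\wedge1)^2$ and $\Lambda\ge N^2$, we have $z\le(n\wedge m)/N$. By Lemma \ref{l:conc}, with probability at least $1-40e^{-z}$,
\[
|T-\E T|\le\frac C\Lambda\big(\|\Delta\|\sigma\sqrt z+\sigma^2z\big)\le\frac{2C\sqrt{c_1}}{\Lambda}\|\Delta\|^2 .
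\]
For $c_1$ small enough this is less than the lower bound in \eqref{mean}.
\end{proof}

\begin{lem}\label{l:sel}
Let $\hat h$ be selected from a deterministic family in which each candidate $h$ has a level $k(h)$ with $h\in P_{k(h)}$. For every candidate $h$,
\begin{gather*}
\E\|\hat h-f_S\|^2\le C\big(\|h-f_S\|^2+\pen(h)+\Sigma(h)\big),\\
\Sigma(h):=\sum_{h'}\|h-h'\|^2\exp\big(-c\|h-h'\|^2/\sigma^2_{k(h)\vee k(h')}\big),
\end{gather*}
where the sum is over the $h'$ with $\|h-h'\|^2\ge\pen(h)\vee\pen(h')$.
\end{lem}

\begin{proof}
If $T(h,\hat h)\le0$, then $\|h-\hat h\|^2\le\crit(h)\vee\pen(\hat h)$. Otherwise $T(\hat h,h)\le0$ and $\|h-\hat h\|^2\le\crit(\hat h)\vee\pen(h)$. In both cases $\|h-\hat h\|^2\le\crit(h)$. Moreover,
\[
\crit(h)\le\pen(h)+8\kappa^2\|h-f_S\|^2+\sum_{h'}\|h-h'\|^2\one\{T(h,h')\le0\},
\]
where the sum is over those $h'$ in $\Sigma(h)$ to which Lemma \ref{l:test} applies. Take expectations.
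\end{proof}

\begin{lem}\label{l:cell}
Let $\E_0$ be the expectation given part $0$, and let $S=S_i\neq\emptyset$. For every model $V$ on $S$ and every $k\ge i$,
\begin{multline*}
\E_0\|\tilde f_S-f_S\|^2\le C\sigma_i^2e^{-2\ell_i}\\
+C\min\big\{\|f_S\|^2,\ \dist^2(f_S,V)+\dist^2(f_S,P_k)+\sigma_k^2(z_V+\ell_i+k-i)\big\}.
\end{multline*}
\end{lem}

\begin{proof}
With $c$ from Lemma \ref{l:sel}, choose $K$ such that $cK\ge4$ and $\sum_{y\ge K}144y^2e^{-cy}\le e^{-1}$, the sum being over integers.

Consider Step 2, where all candidates have level $k$. Fix $h$ and a pair $(V,z)$, and put $\epsilon=\sigma_k\sqrt z$. Projection onto $P_k$ moves the points of the separated set by at most $\epsilon$. By a volume comparison, for $y\ge1$ at most $(2\sqrt{y+1}+3)^{2\dim V}\le(36y)^z$ of the resulting candidates satisfy $\|h-h'\|^2<(y+1)\epsilon^2$. So $(V,z)$ contributes to $\Sigma(h)$ at most
\[
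\sigma_k^2\sum_{y\ge K}(y+1)z\,(36y)^ze^{-cyz}\le\sigma_k^2\sum_{y\ge K}\big(144y^2e^{-cy}\big)^z\le\sigma_k^2e^{-z}.
\]
Summing over $(V,z)$ gives $\Sigma(h)\le2\sigma_k^2$.

Given $V$, let $b=\dist(f_S,V)+\dist(f_S,P_k)$ and $z=z_V+\lceil b^2/\sigma_k^2\rceil$. The projection of $f_S$ onto $V$ is within $b\le\epsilon$ of $P_k$. So some candidate from $(V,z)$ is within $3\epsilon$ of $f_S$, and Lemma \ref{l:sel} yields
\begin{equation}\label{step2}
\E_0\|h^{(k)}-f_S\|^2\le C(b^2+\sigma_k^2z_V).
\end{equation}

In Step 3 we also condition on parts $1$ and $2$. Give $0$ the level $i$ and $h^{(k)}$ the level $k$, and put $z_k=\ell_i+k-i+1$. A non-zero term of $\Sigma(h)$ whose larger level is $k$ has $\|h-h'\|^2\ge K\sigma_k^2z_k$. It is therefore at most
\[
C\sigma_k^2e^{-2z_k}\le C\sigma_i^2e^{-2\ell_i}(4/e^2)^{k-i}\le C\sigma_i^2e^{-2\ell_i}(4/e^2)^{k(h')-i}.
\]
Hence $\Sigma(h)\le C\sigma_i^2e^{-2\ell_i}$. Apply Lemma \ref{l:sel} to $h=0$ and to $h=h^{(k)}$, and use \eqref{step2}.
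\end{proof}

\begin{proof}[Proof of Proposition \ref{p:block}]
Put $v=m/\Lambda$, $R=R_N$, $F=\max_{j\in B_N}|f_j|^2$ and $\zeta_j=\sqrt n(\check g_j-g_j)$. Sums over $i$ run over the non-empty cells. We shall use
\begin{equation}\label{basic}
\sigma_i^2\le v^{-1}\big(A_0^2+4\Lambda|\check g_j|^2\big)\ \text{ for }j\in S_i,\qquad \Lambda|g_j|^2\le\kappa|f_j|^2 .
\end{equation}

\emph{The remainder in Lemma \ref{l:cell}.} Since $\sigma_i^2$ is geometric in $i$, \eqref{basic} gives
\[
\E\sum_i\sigma_i^2\le\frac{C\Lambda}m\Big(\frac{m+N\Lambda}{n}+F\Big).
\]
For the cells with $\ell_i=\log(N\Lambda)$ this is multiplied by $(N\Lambda)^{-2}$. For any other cell we have $v\ge1$, and each of its elements satisfies $n|\check g_j|^2>\sqrt N/4$ and $\sigma_i^2\le4\Lambda|\check g_j|^2/v$. For such $j$,
\[
|\check g_j|^2\le4|g_j|^2+4n^{-1}|\zeta_j|^2\one\{|\zeta_j|^2>\sqrt N/16\},
\]
and the last term has mean at most $Ce^{-c\sqrt N}/n$. As $\Lambda\le N^\kappa$, we obtain
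\begin{equation}\label{rem}
\E\sum_i\sigma_i^2e^{-2\ell_i}\le CF(1\wedge v^{-1})+\frac C{Nn}.
\end{equation}
The quantity $F(1\wedge v^{-1})$ is at most each of the first two entries of \eqref{rho}. By Lemma \ref{l:app}(ii), $F\le R^2N^{-\nu}$. So it is at most $R^2D^{-2\delta}$ if $r\ge1$, and at most $R^2/(Nv)$ if $r<1$. Thus $F(1\wedge v^{-1})\le\rho_N(f,\Lambda)$.

It remains to bound the expected sum of the minima in Lemma \ref{l:cell} by each entry of \eqref{rho}. This is immediate for the first entry.

\emph{The distance to $P_k$.} Let $k_0=\lceil\log_2(2\sqrt\kappa)\rceil$. For an integer $q\ge0$, use the level $k_i=(i\vee q)+k_0$ on $S_i$. If $j\in S_i$ and $|f_j|>A_{k_i}$, then $\sqrt\Lambda|g_j|>2A_{i\vee q}$, whereas $\sqrt\Lambda|\check g_j|\le A_i$. So $|\zeta_j|^2>nA_q^2/\Lambda=4^q(1+v)$. Since $|f_j|\le1$ and $\E|\zeta_j|^4\le C$,
\begin{equation}\label{clip}
\E\sum_i\dist^2(f_{S_i},P_{k_i})\le\frac{C\|f_{B_N}\|^2}{16^q(1+v)^2}.
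\end{equation}

\emph{The second entry.} We may assume $v\ge1$, as otherwise the first entry is smaller. Then $\sigma_0^2\le2\Lambda/n$. Take $q=0$ and $V=\Cz^{S_i}$. By \eqref{basic} and the definition of $\ell_i$,
\[
\E\sum_i\sigma_i^2|S_i|\le C\Big(\frac{N\Lambda}n+\frac{\|f_{B_N}\|^2}{v}\Big),\qquad
\sum_i\sigma_i^2\ell_i\le C\sigma_0^2\sqrt N\log N\le\frac{CN\Lambda}n .
\]
Together with \eqref{clip}, this gives the second entry.

\emph{The third entry.} Fix $D\in[1,N]$ and write $\varsigma=\varsigma(D)$. Let $q\ge0$ be the least integer with $4^q(1+v)\ge D^\delta$. Then \eqref{clip} is at most $CR^2D^{-2\delta}$. Since $\sigma_0^2=(1+v)\Lambda^2/(nm)$, we also have $16^q\sigma_0^2\le C\varsigma^2$. Let $i_*$ be the least integer $i\ge q$ with $A_i^2\ge R^2/N$. Then $\sigma_{i_*}^2\le C\varsigma^2$.

On all cells with $i\le i_*$ use the same $\lceil D\rceil$ atoms, those of Lemma \ref{l:app}(i). The squared approximation errors add up to at most $R^2D^{-2\delta}$. We have $z_V+\ell_i\le CD\log(eN/D)$. So the terms $\sigma_{k_i}^2(z_V+\ell_i+k_i-i)$ add up to at most
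\[
C\big((1+q)^24^q\sigma_0^2+\sigma_{i_*}^2\big)D\log\frac{eN}D\le C\varsigma^2D\log\frac{eN}D .
\]

Now let $i=i_*+l$ with $l\ge1$. These cells are noisier but small. Markov's inequality and Lemma \ref{l:app}(ii) give
\[
\E|S_i|\le CA_i^{-\varrho}\Big(\sum_{j\in B_N}|f_j|^\varrho+N(\Lambda/n)^{\varrho/2}\Big)\le CN2^{-l\varrho},
\]
so $\E(|S_i|/N)^\nu\le C2^{-l\nu\varrho}$ by Jensen's inequality. By \eqref{gap} there is $\vartheta>2$ with $2\delta\vartheta<\nu\varrho$. Put $D_l=2^{-l\vartheta}D$. If $D_l\ge1$, use the model of Lemma \ref{l:app}(iii) with $D_l$ in place of $D$. If $D_l<1$, use $\|f_{S_i}\|^2\le R^2D_l^{-2\delta}(|S_i|/N)^\nu$. In both cases the expected contribution of the cell, apart from \eqref{clip}, is at most
\[
CR^2D^{-2\delta}\,2^{-l(\nu\varrho-2\delta\vartheta)}+C\varsigma^2D\,2^{-l(\vartheta-2)}\Big(\log\frac{eN}D+l\Big).
\]
Summing over $l$ completes the proof.
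\end{proof}

\section{Proofs of Section \ref{s:unknown}}

\subsection{Proof of Theorem \ref{t:oracle} and Corollary \ref{c:JL}}

Let $\Omega=\{\max_{j\le m}|\check\varphi_j-\varphi_j|\le m^{-1/3}\}$. Hoeffding's inequality gives $\P(\Omega^c)\le4m\exp(-m^{1/3}/36)$. The coefficients of $\hat f$ have modulus at most one and vanish for $|j|\ge2m$. So the frequencies $|j|<2m$ contribute at most $16m$ to the loss. Their contribution to the risk on $\Omega^c$, and for $m$ below any fixed bound, is therefore $O(1/m)$.

(i) On $\Omega$ the value $a$ is admissible. Put $J=\lceil m^{1/(4d)}\rceil$, and let $m$ be so large that $d^{-1/2}J^{-d}\ge4m^{-1/3}$. The admissibility of $\hat a$ at frequency $J$ gives $J^{|\hat a-a|}\le2d$. Hence $N^{|\hat a-a|}\le(2d)^{4d}$ for $N\le m$. Also $\|\varphi\|_\infty\le1+2\sqrt d(1+d)$. Thus (H) holds on $\Omega$, and $\Lambda_N\asymp N^{2a}$ with constants depending only on $d$.

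Condition on part $0$ of the error sample and sum Proposition \ref{p:block} over $N\le m$. For $N>m$ we have $N^{2a}\ge Nm$, so the loss $\|f_{B_N}\|^2$ on this block equals $\rho_N(f,N^{2a})$.

(ii) For each $b\in I_d$, some $|\varphi_j|$ lies outside $[d^{-1/2}j^{-b},d^{1/2}j^{-b}]$. By compactness of $I_d$, this $j$ can be chosen below a bound, and the distance above a positive number, both independent of $b$. So for large $m$ no value is admissible on $\Omega$. Projection onto the unit disc does not increase the error of a coefficient, and the claim follows.

For the corollary take $r=1$ in (i) and note that
\[
\rho_N(f,N^{2a})\le\min\{\|f_{B_N}\|^2,N^{2a+1}/n\}+\|f_{B_N}\|^2(1\wedge N^{2a}/m).
\]
The sum over $N$ is at most $C(\cR_n+\cQ_m)$, and $\cR_n\ge1/n$. This proves the first claim.

If $f$ has finitely many non-zero coefficients, then $\cR_n$, $\cQ_m$ and the tail in (ii) are at most $C_{f,\varphi}/(n\wedge m)$, which is the remainder allowed in \cite[Theorem 3.4]{JL}. Otherwise the bound there is at least a constant times $\cR_n+\cQ_m+\sum_{j>k_m^\star}|f_j|^2$, where $k_m^\star\le m$ for large $m$. The second claim follows in both cases. \qed

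\subsection{Proof of Theorem \ref{t:minimax} (i)}

Write $\Psi=\Psi_{n,m}\le1$, $N_1=\Psi^{-1/(2s)}$ and $N_2=\Psi^{-1/(2p)}$. By \eqref{Psi},
\begin{gather}
N_1^{2s+2a+1}\le n,\qquad N_1^{2a+2\delta}\le m,\label{N1}\\
N_2^{2p+2a}\le\frac n{\log n},\qquad N_2^{2a-1}\le\frac m{\log m},\qquad N_2^{2p+4a}\le\frac{nm}{\log(nm)}.\label{N2}
\end{gather}
For $f\in\cB_r^s(L)$ we can write $R_N=3^{1/r}L\,\epsilon_NN^{-p}$ with $\sum_N\epsilon_N^r\le1$. We apply Theorem \ref{t:oracle}(i), whose last term is at most $C\Psi$.

By the first entry of \eqref{rho}, the blocks $N\ge N_2$ contribute at most $CN_2^{-2p}=C\Psi$. By the second entry and \eqref{N1}, the blocks $N\le N_1$ contribute at most
\[
C\Big(\frac{N_1^{2a+1}}n+\frac{1\vee N_1^{2a-2p}}m\Big)\le C\Psi .
\]
These two entries do not involve $r$. For $r=2$ we have $N_1=N_2$, and the proof is complete.

Let $r<2$ and $N_1<N<N_2$. Put $\bar D_N=(N_2/N)^{p/\delta}$, which decreases from $N_1$ to $1$ on $[N_1,N_2]$, and put $D_N=\epsilon_N^r\bar D_N$. Blocks with $\epsilon_N=0$ contribute nothing. For the others, $2\delta r=2-r$ gives
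\[
R_N^2D_N^{-2\delta}=C\epsilon_N^r\Psi .
\]
These terms add up to at most $C\Psi$, and they bound $\rho_N$ when $D_N<1$. When $D_N\ge1$, take $D=D_N$ in \eqref{rho}. The remaining term is at most
\begin{equation}\label{var}
C\,(F_1+F_2+F_3)(N)\,\min\big\{\log(eN/\bar D_N),\ \epsilon_N^r\log(eN)\big\},
\end{equation}
where
\[
F_1(N)=\frac{\bar D_NN^{2a}}n,\qquad F_2(N)=\frac{\bar D_NN^{2a-2p-1}}m,\qquad F_3(N)=\frac{\bar D_N^{1+2\delta}N^{4a}}{nm}.
\]
Each $F_l$ is a multiple of a power of $N$. By \eqref{N1}, $F_l(N_1)\le\Psi$. By \eqref{N2}, $F_l(N_2)\log(eN_2)\le C\Psi$.

If the exponent of $F_l$ is negative, use $\log(eN/\bar D_N)=1+(1+p/\delta)\log(N/N_1)$. Its part of \eqref{var} then sums to at most $CF_l(N_1)$. Otherwise use the second entry of the minimum, and the sum is at most $CF_l(N_2)\log(eN_2)$. \qed

\subsection{Proof of Theorem \ref{t:minimax} (ii)}

We treat the six terms of \eqref{Psi} separately. The minimax risk is non-increasing in $n$ and $m$, so for a term in one sample size we may assume that this size is large.

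We use Fano's lemma \cite{Tsy} in the following form. Suppose that $H\ge256$ laws all have Kullback divergence at most $(\log H)/8$ from one common law. Then every rule for identifying them has average error probability at least $3/4$. If the densities $f$ attached to different laws are $\eta$-separated, an error probability bounded away from zero forces a maximal risk of at least $c\eta^2$.

Let $\varphi^0_j=c_a|j|^{-a}$ for $j\ne0$, where $c_a^{-1}=8\sum_{j\ge1}j^{-a}$. Every real $\varphi$ with $\varphi_0=1$ and $|\varphi_j/\varphi_j^0|\in[1/2,2]$ takes values in $[1/2,3/2]$ and belongs to $\cE_a^d$. The corresponding $g$ is also at least $1/2$. For such densities the Kullback divergence is at most twice the squared $L^2$-distance.

For a level $M$ put $R=c_1M^{-p}$ and $J=\{j:M/3<j<4M/3\}$. Since $p\ge1/2$, for small $c_1$ every function $1+\sum_t\beta_t\psi_{M,t}$ with real $\beta_t$ and $\sum_t|\beta_t|^r\le4R^r$ belongs to $\cB_r^s(L)$.

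\paragraph{The terms in one sample size.}
Consider
\[
f^\theta=1+R\psi_{M,0}+\sum_t\theta_t\psi_{M,t},\qquad \hat\theta_j:=\sum_t\theta_t\exp(-2\pi\iota jt/M).
\]
Let $\epsilon\le1/2$ be a small constant. The \emph{sparse} family consists of the $M$ coordinate vectors multiplied by $\epsilon R$. The \emph{dense} family is a subset of $\{\pm\epsilon RM^{-1/r}\}^M$, chosen as follows. By Hoeffding's inequality, at least half of these vectors satisfy $\max_j|\hat\theta_j|\le4\epsilon RM^{-\delta}\sqrt{\log M}$. A Hamming ball of radius $M/4$ contains at most $2^Me^{-M/8}$ vectors. So we can pick $e^{M/8}/2$ such vectors at mutual Hamming distance at least $M/4$.

The squared separation of the $f^\theta$ is of order $M^{-2p}$ in the sparse family and $M^{-2s}$ in the dense family. We have $|\hat\theta_j|\le R/2$ in the sparse family, and also in the dense family if $r<2$ and $M$ is large.

First pair $f^\theta$ with $\varphi^0$. The divergence from the law at $\theta=0$ is at most $CnM^{-2a}\|\theta\|^2$. For small $\epsilon$, Fano's lemma applies to the dense family with $M^{2s+2a+1}\asymp n$, and to the sparse family with $M^{2p+2a}\asymp n/\log n$. This gives the first two terms.

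Next pair $f^\theta$ with the density $\varphi^\theta$ defined by
\[
\varphi_j^\theta=\frac{\varphi^0_j}{1+\hat\theta_j/R}\ \text{ for }|j|\in J,\qquad\varphi^\theta_j=\varphi_j^0\ \text{ otherwise}.
\]
Then $g$ does not depend on $\theta$. By the discrete Parseval identity, the divergence from the law at $\theta=0$ is at most $CmM^{1-2a}\|\theta\|^2/R^2$. Fano's lemma applies to the dense family with $M^{2a+2\delta}\asymp m$ if $r<2$, and to the sparse family with $M^{2a-1}\asymp m/\log m$. This gives the fourth term for $r<2$, and the fifth term.

Finally let $b=c(1\wedge j^am^{-1/2})$. Compare the pair $(1+2A\cos(2\pi j\,\cdot),\varphi^0)$ with the pair obtained by multiplying $A$ by $1+b$ and dividing $\varphi^0_{\pm j}$ by $1+b$. The density $g$ is unchanged and the divergence is bounded. So the two-point method \cite{Tsy} gives the lower bound $cA^2b^2$. With $j=1$ and a small constant $A$ this is the third term. For $r=2$, the choice $j\asymp m^{1/(2a)}$, $A=cj^{-s}$ gives the fourth term, as in \cite{JS}.

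\paragraph{The product term.}
We may assume that it is the largest term of \eqref{Psi} and that $nm$ is large. Take $M^{2p+4a}\asymp nm/\log(nm)$. Comparison with the second and fifth terms gives $M^{2p+2a}\le Cn/\log n$ and $M^{2a-1}\le Cm/\log m$. Hence $\log n\asymp\log m\asymp\log M$ and
\begin{equation}\label{regime}
m\le CM^{2a},\qquad n\le CM^{2p+2a+1}.
\end{equation}
Let $t$ be uniform on $\{0,\dots,M-1\}$ and $f=1+R\psi_{M,t}$. Independently, let $\varphi_j=\omega_j\varphi_j^0$ for $j\ge1$, with $\omega_j$ iid uniform on the unit circle. All these pairs belong to our classes. It suffices to show that every rule for identifying $t$ has average error probability bounded away from zero. Write $\varphi=\varphi^*+\varphi^J$, where $\varphi^J$ collects the frequencies $|j|\in J$. We reveal $\varphi^*$ to the statistician.

\emph{Reduction to Gaussian observations.} We use Nussbaum's theorem \cite{Nus}. On a class of densities $u$ on $[0,1]$ which are bounded below by a positive constant and lie in a fixed H\"older ball of exponent larger than $1/2$, a sample of size $l$ is asymptotically equivalent to the observation $2\sqrt u\,dx+l^{-1/2}dW$. In particular, the sample can be simulated from this observation with total variation error $o(1)$, uniformly over the class.

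Fix $1/2<\gamma<1\wedge(a-1/2)$. By the Salem--Zygmund inequality \cite[Chapter 6]{Kah}, the part of $\varphi$ with $|j|\in B_N$ has expected supremum norm at most $CN^{1/2-a}\sqrt{\log(2N)}$. By Bernstein's inequality for trigonometric polynomials, its $\gamma$-H\"older norm is at most $CN^\gamma$ times its supremum norm. So on an event $G$ of probability at least $3/4$, the density $\varphi$ lies in a fixed $\gamma$-H\"older ball and $\|\varphi^J\|_\infty\le CM^{1/2-a}\sqrt{\log M}$. Being an average of translates of $\varphi$, the density $g$ lies in the same ball. On $G$, both samples can thus be simulated from white noise observations.

Replace the drift $2\sqrt\varphi$ by $2\sqrt{\varphi^*}+\varphi^J/\sqrt{\varphi^*}$, and the drift $2\sqrt g$ by $2+(g-1)$. On $G$ this changes the laws by $o(1)$ in total variation, because \eqref{regime} and $a>1$ give
\[
m\|\varphi^J\|_\infty^4\le CM^{2-2a}\log^2M\to0,\qquad
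n\|g-1\|_\infty^2\|g-1\|_{L^2}^2\le CM^{2-2p-2a}\to0 .
\]
Since $\varphi^*\ge1/2$ is known, the first linearised observation can be generated from $\varphi^Jdx+(2m)^{-1/2}dW$ by adding independent noise. By sufficiency, on $G$ both samples can therefore be simulated, up to $o(1)$, from $\varphi^*$ and
\[
U_j=\sqrt n\,g_j+\xi_j,\qquad V_j=\sqrt{2m}\,\varphi_j+\xi_j',\qquad j\in J .
\]
Here the $\xi_j,\xi_j'$ are independent standard complex normal variables.

\emph{The Gaussian experiment.} Given $t$, the pairs $(U_j,V_j)$ are independent, and independent of $\varphi^*$. Each has the form $(\alpha\omega+\xi,\beta\omega+\xi')$ with
\[
|\alpha|^2\le Cc_1^2nM^{-2p-2a-1},\qquad|\beta|^2\le CmM^{-2a}.
\]
Both quantities are bounded by \eqref{regime}. The moduli $|\alpha|$ and $|\beta|$ do not depend on $t$, so neither do the marginal laws of $U_j$ and $V_j$. We take the product of all these marginals as the common law in Fano's lemma.

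Let $L_\alpha(u)=\exp(2\Re(\bar u\alpha\omega)-|\alpha|^2)$ be the likelihood ratio given $\omega$. By Jensen's inequality, $\E_\omega L_\alpha(u)\ge e^{-|\alpha|^2}$. Moreover, the integral of $\operatorname{Var}_\omega L_\alpha(u)$ with respect to the standard complex normal law is at most $e^{2|\alpha|^2}-1$. Relative to the normal law, the joint density of a pair minus the product of its marginals is $\operatorname{Cov}_\omega(L_\alpha(u),L_\beta(u'))$. By the Cauchy--Schwarz inequality, the $\chi^2$-divergence of the pair from the product of its marginals is therefore at most
\[
e^{|\alpha|^2+|\beta|^2}\big(e^{2|\alpha|^2}-1\big)\big(e^{2|\beta|^2}-1\big)\le C|\alpha|^2|\beta|^2 .
\]
Summing over $j\in J$ bounds the Kullback divergence by
\[
Cc_1^2\,nm\,M^{-2p-4a}\le Cc_1^2\log M .
\]
For small $c_1$, Fano's lemma gives an average error probability of at least $3/4$ in the Gaussian experiment. In the original experiment it is then at least $3/4-\P(G^c)-o(1)\ge1/4$. The maximal risk is thus at least $cM^{-2p}$, which is the last term of \eqref{Psi}. \qed

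\end{document}
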